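\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Pu}[1]{\mathbb{P}_{\mathrm{unif}}\left\{#1\right\}}
\newcommand{\Eu}{\mathbb{E}_{\mathrm{unif}}}
\newcommand{\PI}{\textnormal{PI}}
\newcommand{\PIf}{\PI_{\textnormal{full}}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Leb}{Leb}

\title{Optimal discretization for conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

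\begin{abstract}
Discretized conformal prediction obtains distribution-free coverage from $M$ model fits by rounding the responses to a grid. We ask how little the data can be altered if the grid is replaced by any $M$ data sets, chosen without consulting the regression algorithm, with each trial response calibrated in the usual way against one of the fitted models. Coverage is required for all algorithms and all exchangeable distributions. For $n$ training points in $[0,1]^p\times[0,1]^d$, with $D=p+d$ and $M\geq 2$, the minimax Wasserstein distortion of the data is
\[\min\big\{M^{-1/d},\ n^{-1/D}M^{-(D-1)/D^2}\big\},\]
up to constants depending only on the coverage level. The grid attains the first term. The second is attained by a new method that pools many trial points in each fit and uses the same $M$ models for every test point. For real responses, Wasserstein-Lipschitz algorithms and $M\leq n$, the same rate governs the minimax excess length over full conformal prediction.
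\end{abstract}

\section{Introduction}
This paper asks how much the training data must be altered if conformal prediction is to be run with a fixed number of model fits. Given training points $(X_1,Y_1),\dots,(X_n,Y_n)$ and a test covariate $X_{n+1}$, full conformal prediction \cite{vovk,lei} refits the model at every possible value of $Y_{n+1}$. Chen, Chun and Barber \cite{ccb} showed that $M$ fits are enough for distribution-free coverage if all responses are first rounded to a grid of $M$ values. The price is that a real response moves by about $1/M$, however large the sample.

We find the smallest possible price for data in a cube. We keep the fitting and calibration steps of \cite{ccb}, but allow any rule for producing the $M$ data sets that does not consult the regression algorithm. When the number of covariates $p$ is at least $\log_2(n+1)$, or when $M$ is large, no rule that guarantees coverage for all algorithms and exchangeable distributions improves on the grid by more than a constant factor in Wasserstein distance. In fixed dimension the situation is different: with just two fits, the distortion can tend to zero as $n$ grows. Our upper and lower bounds match for all sample sizes, all dimensions and all $M\geq 2$, with constants that depend only on the coverage level. They also allow only a part of the sample to be used for calibration, which places split conformal prediction in the same framework.

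\section{Background}\label{sec:background}
Let $N=n+1$, and let $Z_i=(X_i,Y_i)$ take values in $\Omega=[0,1]^p\times[0,1]^d$ for $i=1,\dots,N$, where $p,d\geq 1$ and $Z_N$ is the test point. We write $D=p+d$, and $|\cdot|$ for the maximum norm. A \emph{data set} is a nonempty finite multiset in $\Omega$, and $\bZ=\{Z_1,\dots,Z_N\}$ is the true data set. Let $W(B,B')$ be the 1-Wasserstein distance between the empirical distributions of two data sets. For data sets of equal size, this is the average distance between paired points in an optimal matching. An \emph{algorithm} $\Alg$ maps a data set to a function $\muhat:[0,1]^p\to\R^d$. All maps are assumed measurable.

Fix $\alpha\in(0,1)$ and $k\in\{2,\dots,N\}$, and let $I=\{N-k+1,\dots,N\}$ index the $k-1$ calibration points and the test point. The main case is $k=N$. A \emph{scheme with $M$ fits} is any procedure of the following form.
\begin{itemize}
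\item[(1)] From $Z_1,\dots,Z_n$, $X_N$ and an independent random seed, and without consulting $\Alg$, construct data sets $B_1,\dots,B_M$ and a selection map $J:[0,1]^d\to\{1,\dots,M\}$.
\item[(2)] Fit $\muhat_j=\Alg(B_j)$ for each $j$.
\item[(3)] Let $Q_j$ be the $\lceil(1-\alpha)k\rceil$-th smallest of the residuals $|Y_i-\muhat_j(X_i)|$, $i\in I\setminus\{N\}$, with $Q_j=\infty$ if this rank exceeds $k-1$.
\item[(4)] Return
\[\PI=\big\{y\in[0,1]^d:\ |y-\muhat_{J(y)}(X_N)|\leq Q_{J(y)}\big\}.\]
\end{itemize}
Conformal prediction with a discretized model \cite[Section 3.2]{ccb} is the case where $k=N$, the set $B_j$ consists of the rounded training data and $X_N$ paired with the $j$th grid value, and $J$ is the rounding map. The grid may be random or depend on the training data. Split conformal prediction is the case $M=1$, $B_1=\{Z_i:i\notin I\}$.

At the true response, a scheme uses the data set $B^*=B_{J(Y_N)}$, where full conformal prediction would use $\bZ$. We call
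\[W^*=W(B^*,\bZ)\]
the \emph{distortion}. A scheme is \emph{valid} if $\PP{Y_N\in\PI}\geq1-\alpha$ for every algorithm and every exchangeable distribution of $(Z_1,\dots,Z_N)$. It is \emph{symmetric} if the conditional law of $B^*$ given $(Z_1,\dots,Z_N)$ is unchanged by permuting $(Z_i)_{i\in I}$. The standard conformal argument, as used in \cite{ccb}, connects the two notions.

\begin{lemma}\label{lem:valid}
Every symmetric scheme is valid.
\end{lemma}
\begin{proof}
Conditionally on $B^*$, the points $(Z_i)_{i\in I}$ are exchangeable, and so are their residuals under $\Alg(B^*)$. With probability at least $1-\alpha$, the last residual is therefore no larger than the $\lceil(1-\alpha)k\rceil$-th smallest of the others. This is the event $Y_N\in\PI$.
\end{proof}

\paragraph{Other ways to save fits}
Discretization and other shortcuts are reviewed in \cite[Section 9.2]{abb}. Many methods rely on the structure of a particular algorithm \cite{lasso,homotopy,rkhs}, or on a known stability bound \cite{stable,loo}. Cho and Awan \cite{cho} use differential privacy as a substitute for sample splitting. The tournament correction of Bhattacharyya, Zhang and Barber \cite{tournament} needs no such assumptions and rounds only two responses at a time. In general it multiplies the number of fits by $n$, and its guarantee is $1-2\alpha$. It compares residuals across different fitted models, so it is not a scheme in our sense. We are not aware of an earlier lower bound on the distortion of valid schemes.

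\paragraph{Ideas from other areas}
Our construction builds on work on private synthetic data \cite{bsv,hvz}. In particular, He, Vershynin and Zhu \cite{hvz} obtain Wasserstein error $n^{-1/D}$ at a constant privacy level by projecting a noisy histogram when $D\geq3$, and by adding noise at several scales when $D\geq2$. We borrow both devices. Nonnegative noise counts also appear in the shuffle model of privacy \cite{ghazi}, and selecting from a list of samples to imitate a given distribution is known as channel simulation \cite{li}. What is new in our construction is the pooling of trial points and the resulting dependence on $M$. Our lower bound is inspired by the fact that a single missing point can be detected in a slightly perturbed lattice \cite{hs,ps}. We prove a quantitative statement of this kind for arbitrary perturbations with small transport cost.

\section{Main results}
Our bounds are stated in terms of
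\begin{equation}\label{eq:rate}
\rho=\min\big\{M^{-1/d},\ k^{-1/D}M^{-(D-1)/D^2}\big\},\qquad \Delta=\frac kN\,\rho .
\end{equation}
It is convenient to set $\kappa=kM^{-1/D}$, so that the second term in the minimum equals
\begin{equation}\label{eq:kappa}
(\kappa M)^{-1/D}=\kappa^{1-1/D}/k .
\end{equation}
Theorem~\ref{thm:upper} gives a valid scheme with distortion of order $\Delta$, and Theorem~\ref{thm:lower} shows that no valid scheme does better.

\subsection{Conformal prediction with pooled trial points}\label{sec:pool}
The grid method adds one trial point to each fit, so it can test only $M$ cells. We instead add many trial points to each fit. If one of them is the test point, then the others act as noise, and we choose this noise so that the test point cannot be told apart from the calibration points.

Suppose that $M\geq2$, $\kappa>1$ and $D\geq3$. (The case $D=2$ needs a modification, given in the next section.) Let $K=2^\ell$ be the power of two in $[\kappa,2\kappa)$, and let $m$ be the largest power of two with $m\leq M$. Starting from $\cP_0=\{\Omega\}$, obtain the partition $\cP_t$ by halving every cell of $\cP_{t-1}$, cycling through the coordinates. Then $\cP_t$ has $2^t$ cells of diameter $2^{-\lfloor t/D\rfloor}$. In particular, the cells of both $\cP_{t-1}$ and $\cP_t$ have diameter at most
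\[w_t=2\cdot 2^{-t/D}.\]
We call the $Km$ members of $\cF=\cP_{\ell+\log_2m}$ the \emph{fine cells}. For $v\in\R^{\cF}$, write $v(C)=\sum_{F\subseteq C}v_F$, and define
\begin{equation}\label{eq:norm}
\norm v=\sum_{t=1}^{\ell}w_t\sum_{C\in\cP_t}|v(C)|+w_\ell\sum_{F\in\cF}|v_F| .
\end{equation}
Step (1) of the scheme is carried out as follows.
\begin{itemize}
\item[(a)] For each fine cell $F$, draw a color $\chi_F$ uniformly from $\{1,\dots,m\}$, and draw $G_F$ with $\PP{G_F=g}=(1-1/m)m^{-g}$ for $g=0,1,\dots$. All draws are independent.
\item[(b)] Let $u^-_F$ be the number of calibration points in $F$. For each color $j$, add trial points to every cell of that color:
\[H^j_F=u^-_F+(1+G_F)\mathbf 1\{\chi_F=j\}.\]
\item[(c)] Let $b^j$ minimize $\norm{b-H^j+\frac1{m-1}\mathbf 1}$ over nonnegative integer vectors $b$ with sum $k$, breaking ties by a fixed rule. Let $B_j$ consist of $b^j_F$ copies of the center of each fine cell $F$, together with the points $Z_i$, $i\notin I$.
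\item[(d)] Let $J(y)$ be the color of the fine cell containing $(X_N,y)$.
\end{itemize}
Step (c) can be solved in time polynomial in $k$ and $M$ by dynamic programming over the tree of cells. The test covariate enters only in step (d).

\subsection{Coverage and distortion guarantee}

\begin{theorem}\label{thm:upper}
For every $M\geq2$ there is a symmetric, and hence valid, scheme with $M$ fits such that
\[\E\big[W^*\mid Z_1,\dots,Z_N\big]\leq 300\,\Delta\]
for all values of the data. Each of its data sets has $N$ points. If $\rho<M^{-1/d}$, these data sets do not depend on $X_N$, so the same fitted models serve every test point.
\end{theorem}

\begin{proof}
If $\rho=M^{-1/d}$, we follow \cite{ccb}. Divide $[0,1]^d$ into $\lfloor M^{1/d}\rfloor^d$ equal cubes, and round each response indexed by $I$ to the center of its cube. This scheme is symmetric, and it moves $k$ points by at most $M^{-1/d}$ each.

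Otherwise $\rho=(\kappa M)^{-1/D}<M^{-1/d}\leq M^{-1/D}$. It follows that $\kappa>1$ and $N\Delta=\kappa^{1-1/D}$. We first take $D\geq3$ and use the scheme of Section~\ref{sec:pool}.

\emph{Symmetry.} Condition on the data. Let $F_0$ be the fine cell of $Z_N$, let $j^*=\chi_{F_0}$, and let $u_F$ count the points $Z_i$, $i\in I$, in $F$. Define $\xi=H^{j^*}-u$. Since $u_{F_0}=u^-_{F_0}+1$, we have
\[\xi_{F_0}=G_{F_0},\qquad \xi_F=(1+G_F)\mathbf 1\{\chi_F=j^*\}\quad\text{for }F\neq F_0 .\]
Given $j^*$, these variables are independent. For $F\neq F_0$, we have $\xi_F=0$ with probability $1-1/m$, and $\xi_F=g\geq1$ with probability
\[\frac1m\Big(1-\frac1m\Big)m^{-(g-1)}=\Big(1-\frac1m\Big)m^{-g}.\]
Thus all coordinates of $\xi$ are i.i.d.\ with the law of $G_F$, wherever the test point lies. The data set $B^*$ is a function of $u+\xi$ and of the points outside $I$, so the scheme is symmetric.

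\emph{Distortion.} Two count vectors $b,b'$ with equal sums, placed at the fine centers, can be matched at total cost at most $\frac12\norm{b-b'}$. To see this, put $v=b-b'$ and match as many points as possible within fine cells, then within cells of $\cP_\ell$, then of $\cP_{\ell-1}$, and so on. The first stage is free. The second matches at most $\frac12\sum_F|v_F|$ pairs, at cost at most $w_\ell$ each. The stage for $\cP_{t-1}$ matches at most $\frac12\sum_{C\in\cP_t}|v(C)|$ pairs, at cost at most $w_t$ each.

Since $\E\xi_F=1/(m-1)$ and $u$ is feasible in step (c), the triangle inequality gives $\norm{b^{j^*}-u}\leq2\norm{\xi-\E\xi}$. Moving $k$ points to their fine centers costs at most $k(Km)^{-1/D}\leq2\kappa^{1-1/D}$, by \eqref{eq:kappa} and $m\geq M/4$. Therefore
\begin{equation}\label{eq:dom}
NW^*\leq2\kappa^{1-1/D}+\norm{\xi-\E\xi}.
\end{equation}
Both $\operatorname{Var}(\xi_F)=m/(m-1)^2$ and $\E|\xi_F-\E\xi_F|\leq2/(m-1)$ are at most $4/m$. A cell of $\cP_t$ contains $Km2^{-t}$ fine cells, so
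\begin{align*}
\E\norm{\xi-\E\xi}&\leq\sum_{t=1}^\ell w_t2^t\sqrt{4K2^{-t}}+4Kw_\ell\\
&=4\sqrt K\sum_{t=1}^\ell2^{t(1/2-1/D)}+8K^{1-1/D}\leq45K^{1-1/D},
\end{align*}
where we used $1/2-1/D\geq1/6$. As $K<2\kappa$, the expected distortion is at most $92\Delta$.

\emph{The case $D=2$.} Here the last sum would lose a logarithm, so we estimate the coarse counts separately. Let $m$ now be the largest power of two with $2m\leq M$. For $1\leq t\leq\ell$ and $C\in\cP_t$, let
\[V_C=u^-(C)+\zeta_C,\]
where the $\zeta_C$ are independent centered Laplace variables with $\E|\zeta_C|=16\cdot2^{(\ell-t)/4}$. Adding a point $z$ to the counts shifts one entry at each level by one. The likelihood ratio $\Lambda_z$ of the shifted array relative to $V$ therefore satisfies
\[|\log\Lambda_z|\leq\frac1{16}\sum_{t=1}^\ell2^{-(\ell-t)/4}<0.4,\]
and any two values of $\Lambda_z$ differ by less than one.

Draw two independent copies $V^1,V^2$, independently of step (a). At $z=(X_N,y)$, use a further uniform random variable to select $V^1$ with probability $\frac12\big(1+\Lambda_z(V^1)-\Lambda_z(V^2)\big)$, and $V^2$ otherwise. Relative to the law of $V$, the selected array has density
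\[v\mapsto 2\cdot\tfrac12\big(1+\Lambda_z(v)-\E\Lambda_z(V)\big)=\Lambda_z(v).\]
At $z=Z_N$ it is thus distributed as $(u(C)+\zeta_C)_C$, independently of $\xi$.

We use $2m$ data sets. For $(i,j)\in\{1,2\}\times\{1,\dots,m\}$, step (c) now minimizes
\[\sum_{t=1}^\ell w_t\sum_{C\in\cP_t}|b(C)-V^i_C|+w_\ell\sum_{F\in\cF}\Big|b_F-H^j_F+\frac1{m-1}\Big|,\]
and $J(y)$ is the pair formed by the selected array and the color of the cell containing $(X_N,y)$. If $m=1$, we omit steps (a) and (b), and drop the last sum both here and in \eqref{eq:norm}. The matching bound still holds because then $\cF=\cP_\ell$.

The scheme is again symmetric. The bound \eqref{eq:dom} holds with $\norm{\xi-\E\xi}$ replaced by the selected objective evaluated at $b=u$, whose mean is at most
\[32\sqrt K\sum_{t=1}^\ell2^{-(\ell-t)/4}+8\sqrt K\leq210\sqrt K .\]
The expected distortion is at most $(2+210\sqrt2)\Delta\leq300\Delta$.
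\end{proof}

In every case, the proof bounds $W^*$ by a random variable $\overline W$ whose conditional law does not depend on the data, with $\E\overline W\leq300\Delta$. We use this in Section~\ref{sec:length}.

\subsection{A matching lower bound}
Write $\mathbb P_{\mathrm{unif}}$ for probability when $Z_1,\dots,Z_N$ are i.i.d.\ uniform on $\Omega$.

\begin{theorem}\label{thm:lower}
Let $M\geq1$, $\epsilon\in(0,1)$ and $c=\alpha^2\epsilon/5000$. For every scheme with $M$ fits, there are an algorithm and an exchangeable distribution for which
\[\PP{Y_N\in\PI}\leq\epsilon+\Pu{W^*>c\Delta}.\]
\end{theorem}

The theorem does not assume symmetry. Two consequences are worth recording before the proof.
\begin{itemize}
\item Taking $\epsilon=(1-\alpha)/2$ shows that every valid scheme satisfies
\begin{equation}\label{eq:valid}
\Pu{W^*>c_\alpha\Delta}\geq\frac{1-\alpha}2,\qquad c_\alpha=\frac{\alpha^2(1-\alpha)}{10^4}.
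\end{equation}
Together with Theorem~\ref{thm:upper}, this determines the minimax expected distortion for $M\geq2$, up to a factor depending only on $\alpha$.
\item Accepting some loss of coverage, as \cite[Theorem 2]{ccb} does for data-dependent grids, does not change the rate. For fixed $\alpha$, any sequence of schemes with $\Eu W^*=o(\Delta)$ has worst-case coverage tending to zero.
\end{itemize}

The idea is to subtract the training points from $B^*$. If the distortion is small, the difference looks locally like a unit mass at the test point, and there are few other places where it looks like a unit mass. Each of the $M$ data sets thus amounts to a small set of guesses for $Y_N$, and these guesses are unlikely to succeed. The only escape is for the test point to be one of a few exceptional points, and an algorithm can give those points large residuals.

To make this precise, identify a data set with $N$ times its empirical distribution, so that $\bZ=\sum_{i=1}^N\delta_{Z_i}$. Let $U(z,r)$ be the open ball in $\R^D$. For a finitely supported signed measure $\sigma$, define
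\[[\sigma]_{z,r}=\sup\Big\{\int f\,\mathrm d\sigma:\ f\text{ is 1-Lipschitz on }\R^D\text{ and vanishes outside }U(z,r)\Big\}.\]
This is a seminorm in $\sigma$, and it increases when the ball is enlarged. Given radii $a,s$ with $0<a\leq s/4$, the set of \emph{sources} of $\sigma$ is
\[S(\sigma)=\big\{z\in\Omega:\ [\sigma-\delta_z]_{z,r}\leq r/4\text{ for all }r\in[a,s]\big\}.\]

\begin{lemma}\label{lem:sources}
Let $B$ be a data set, $\nu=B-\bZ$ and $T=N\,W(B,\bZ)$.
\begin{itemize}
\item[(i)] For finitely many disjoint balls $U(z_j,r_j)$, we have $\sum_j[\nu]_{z_j,r_j}\leq T$.
\item[(ii)] The set $S(\nu)$ is covered by at most $16T/(3s)$ balls of radius $a$.
\item[(iii)] If $z\in\Omega$ and $[\nu]_{z,r}\leq r/4$ for all $r\in[a,2s]$, then
\[z\in S(\nu+\delta_z)\subseteq U(z,a)\cup S(\nu).\]
\end{itemize}
\end{lemma}

\begin{proof}
A sum of 1-Lipschitz functions that vanish outside disjoint open balls is 1-Lipschitz, because a segment joining two different balls contains a point lying in neither. Every 1-Lipschitz $f$ has $\int f\,\mathrm d\nu\leq T$, which proves (i).

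Next, if $t=|z-z'|>0$, then no $\sigma$ satisfies both
\begin{equation}\label{eq:two}
[\sigma-\delta_{z'}]_{z',t}\leq t/4\qquad\text{and}\qquad[\sigma-\delta_z]_{z,2t}\leq t/2 .
\end{equation}
Indeed, since $U(z',t)\subseteq U(z,2t)$, these bounds would give $[\delta_{z'}-\delta_z]_{z',t}\leq3t/4$. The tent function $(t-|\cdot-z'|)_+$ shows that this quantity is at least $t$.

For (ii), a tent function also gives $[\delta_z]_{z,s/4}\geq s/4$, so every $z\in S(\nu)$ has $[\nu]_{z,s/4}\geq3s/16$. By (i), a family of sources with pairwise distances greater than $s/2$ has at most $16T/(3s)$ members. Take a maximal such family. Every source is within $s/2$ of a member, and \eqref{eq:two} rules out a distance in $[a,s/2]$.

For (iii), we have $z\in S(\nu+\delta_z)$ by definition. Let $z'\in S(\nu+\delta_z)$ and $t=|z-z'|$. Applying \eqref{eq:two} to $\sigma=\nu+\delta_z$ rules out $t\in[a,s]$. If $t>s$, then $z$ lies outside every ball $U(z',r)$ with $r\leq s$, and hence $z'\in S(\nu)$.
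\end{proof}

We also use Daniels' inequality \cite{daniels}: if $\widehat F$ is the empirical distribution function of i.i.d.\ uniform variables on $[0,1]$ and $\tau\geq1$, then $\mathbb P\{\widehat F(v)>\tau v\text{ for some }v>0\}\leq1/\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[\eta=\frac{\epsilon}{32},\qquad\tau=\frac8{\alpha\epsilon},\qquad a=\eta\rho,\qquad s=\frac{\kappa^{-1/D}}8 .\]
By \eqref{eq:rate} and \eqref{eq:kappa},
\begin{equation}\label{eq:scales}
a\leq s/4,\qquad M(2a)^d\leq2\eta,\qquad M\kappa(4a)^D\leq4\eta .
\end{equation}
For a data set $B$, let $\nu=B-\bZ$ and $\lambda(x)=\Leb\{y:(x,y)\in S(\nu)\}$. We say that $B$ \emph{flags} the point $Z_i$ if at least one of the following holds:
\begin{itemize}
\item[(F1)] $[\nu]_{Z_i,r}>r/4$ for some $r\in[a,2s]$;
\item[(F2)] $\lambda(X_i)>\eta/M$.
\end{itemize}
The set of flagged points depends only on $B$ and the unordered data $\bZ$. In Steps 1--3 we work under $\mathbb P_{\mathrm{unif}}$ and take $B=B^*$.

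\emph{Step 1: the test point is usually flagged.} For $j=1,\dots,M$, let
\[\Gamma_j=\Big\{y\in[0,1]^d:\ (X_N,y)\in S\Big(B_j-\sum_{i=1}^n\delta_{Z_i}\Big)\Big\}.\]
These sets are independent of $Y_N$. For $j=J(Y_N)$, the signed measure in this definition is $\nu+\delta_{Z_N}$. If $Z_N$ is not flagged, then Lemma~\ref{lem:sources}(iii) and \eqref{eq:scales} show that, for this $j$,
\[Y_N\in\Gamma_j\qquad\text{and}\qquad\Leb(\Gamma_j)\leq(2a)^d+\lambda(X_N)\leq3\eta/M .\]
For each fixed $j$, the event that $Y_N\in\Gamma_j$ and $\Leb(\Gamma_j)\leq3\eta/M$ has probability at most $3\eta/M$. A union bound shows that $Z_N$ is flagged with probability at least $1-3\eta\geq1-\epsilon/2$.

\emph{Step 2: few points have many close neighbors.} Call $i\in I$ \emph{regular} if
\begin{align*}
\#\{j\in I\setminus\{i\}:|Z_j-Z_i|\leq r\}&\leq\tau k(2r)^D\quad\text{for all }r>0,\text{ and}\\
\#\{j\in I\setminus\{i\}:|X_j-X_i|\leq2a\}&\leq\tau k(4a)^p .
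\end{align*}
Given $Z_i$, the variables $(2|Z_j-Z_i|)^D$ are i.i.d.\ and stochastically at least as large as a uniform variable on $[0,1]$. By Daniels' inequality, the first condition fails with probability at most $1/\tau$. So does the second, by Markov's inequality. Applying Markov's inequality again, with probability at least $1-4/(\tau\alpha)=1-\epsilon/2$ there are at most $\alpha k/2$ irregular indices.

\emph{Step 3: if $W^*\leq c\Delta$, few regular points are flagged.} On this event,
\[T=NW^*\leq ck\rho\leq c\kappa^{1-1/D}.\]
For each regular $i$ satisfying (F1), choose a radius $r_i\in[a,2s]$ at which (F1) holds. Go through the balls $U(Z_i,r_i)$ in decreasing order of radius, keeping each ball that is disjoint from those already kept. Let $I_0$ index the kept balls. Lemma~\ref{lem:sources}(i) gives $\sum_{j\in I_0}r_j\leq4T$, and every point under consideration is within $2r_j$ of $Z_j$ for some $j\in I_0$. Since these $j$ are regular, the number of regular points satisfying (F1) is at most
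\[\sum_{j\in I_0}\big(1+\tau k(4r_j)^D\big)\leq4T\Big(\frac1a+4\tau k(8s)^{D-1}\Big)\leq\frac{4ck}\eta+16c\tau k\leq32c\tau k .\]

For (F2), Lemma~\ref{lem:sources}(ii) covers $S(\nu)$ by at most $16T/(3s)\leq43c\kappa$ balls of radius $a$. Each ball contributes at most $(2a)^d$ to $\lambda(x)$, and only when $x$ lies in its projection onto the covariates. That projection contains $X_i$ for at most $1+\tau k(4a)^p$ regular indices $i$. Using $\kappa\leq k$ and \eqref{eq:scales},
\[\sum_{i\text{ regular}}\lambda(X_i)\leq43c\kappa(2a)^d\big(1+\tau k(4a)^p\big)\leq43ck(2+4\tau)\frac\eta M .\]
Hence at most $258c\tau k$ regular points satisfy (F2). In total, at most $290c\tau k\leq\alpha k/2$ regular points are flagged.

\emph{Step 4: the algorithm.} By Steps 1--3, outside an event of probability at most $\epsilon+\Pu{W^*>c\Delta}$, the data set $B^*$ flags $Z_N$ and flags at most $\alpha k$ of the points indexed by $I$.

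Almost surely the covariates are distinct. For each such value of $\bZ$, define an algorithm $\Alg_{\bZ}$ as follows. On input $B$, its prediction at $X_i$ is $Y_i+(1,0,\dots,0)$ if $B$ flags $Z_i$, and $Y_i$ otherwise. At all other covariate values it predicts zero. Flagged points then have residual one, and unflagged points have residual zero. Outside the exceptional event, at least $\lceil(1-\alpha)k\rceil$ calibration points are unflagged. Thus $Q_{J(Y_N)}=0$, while the test residual is one, and $Y_N\notin\PI$.

The coverage of the scheme run with $\Alg_{\bZ}$, averaged over $\bZ$, is therefore at most $\epsilon+\Pu{W^*>c\Delta}$. The same bound must hold conditionally on some value of $\bZ$. Given this value, the algorithm is fixed, the seed is still independent of the data, and the data are a uniformly random ordering of $\bZ$, which is exchangeable.
\end{proof}

\subsection{Length of the prediction set}\label{sec:length}
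We now translate distortion into length. Call an algorithm \emph{$L$-Lipschitz} if
\[\sup_x|\Alg(B)(x)-\Alg(B')(x)|\leq L\,W(B,B')\]
for all data sets $B,B'$. Let $\bZ^y$ be $\bZ$ with $Y_N$ replaced by $y$. The full conformal set $\PIf\subseteq[0,1]^d$ is obtained by using $\bZ^y$ in place of $B_{J(y)}$ in steps (2)--(4).

\begin{theorem}\label{thm:length}
Let $d=1$, $k=N$, $\alpha\geq1/N$, $2\leq M\leq N$ and $0<L\leq N/4$.
\begin{itemize}
\item[(i)] For the scheme of Theorem~\ref{thm:upper}, every $L$-Lipschitz algorithm and all values of the data,
\[\E\,\Leb(\PI\,\triangle\,\PIf)\leq\min\{1,\ 2408\,L\rho\}.\]
\item[(ii)] For every valid scheme with $M$ fits, there are an $L$-Lipschitz algorithm and an exchangeable distribution for which $\PIf=\{Y_N\}$ and
\[\E\,\Leb(\PI)\geq\frac{1-\alpha}4\min\Big\{\frac{1-\alpha}4,\ c_\alpha L\rho\Big\}.\]
\end{itemize}
\end{theorem}

In this range, the minimax excess length is therefore of order $\min\{1,L\rho\}$. The Lipschitz condition concerns length only. Validity is still required for all algorithms.

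\begin{proof}
Write $W_y=W(B_{J(y)},\bZ^y)$, so that $W^*=W_{Y_N}$.

For (i), condition on the data. Let $Q(B)$ be the quantile in step (3) for the model $\Alg(B)$, which is finite since $\alpha\geq1/N$. Define $g_B(y)=|y-\Alg(B)(X_N)|-Q(B)$, and note that $|g_B(y)-g_{B'}(y)|\leq2L\,W(B,B')$. If $y\in\PI\,\triangle\,\PIf$, then exactly one of $g_{B_{J(y)}}(y)$ and $g_{\bZ^y}(y)$ is positive. Since $W(\bZ^y,\bZ^0)\leq1/N$, it follows that
\[|g_{\bZ^0}(y)|\leq2L(W_y+1/N).\]
The set $\{y:|g_{\bZ^0}(y)|\leq t\}$ has length at most $4t$. Each $W_y$ is stochastically bounded by the variable $\overline W$ defined after the proof of Theorem~\ref{thm:upper}. By Fubini's theorem, the expected length of the symmetric difference is at most $8L(300\rho+1/N)$. Finally, $M\leq N$ implies $\rho\geq1/N$.

For (ii), work under $\mathbb P_{\mathrm{unif}}$. Given $\bZ$, let $f(X_i)=Y_i$ for all $i$, with $f=0$ elsewhere, and consider the $L$-Lipschitz algorithm
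\[\Alg_{\bZ}(B)(x)=f(x)+L\,W(B,\bZ).\]
Every calibration residual equals $L\,W(B,\bZ)$. The trial value $y=Y_N+t$ is thus accepted under the data set $B$ exactly when
\begin{equation}\label{eq:accept}
0\leq t\leq2L\,W(B,\bZ).
\end{equation}
For $B=\bZ^y$ the right side is at most $2L|t|/N\leq|t|/2$, so $\PIf=\{Y_N\}$.

Let $t_0=\min\{(1-\alpha)/4,\ c_\alpha L\rho\}$. If $y\in[0,1]$ has $0\leq t\leq t_0$ and $W_y>c_\alpha\rho$, then
\[2L\,W(B_{J(y)},\bZ)\geq2LW_y-t/2\geq t,\]
and $y\in\PI$ by \eqref{eq:accept}. For fixed $y$, the variable $W_y$ is independent of $Y_N$. In particular, \eqref{eq:valid} says that $\int_0^1\Pu{W_y>c_\alpha\rho}\mathrm dy\geq(1-\alpha)/2$. Hence
\[\Eu\Leb(\PI)\geq\int_{t_0}^1t_0\,\Pu{W_y>c_\alpha\rho}\mathrm dy\geq t_0\Big(\frac{1-\alpha}2-t_0\Big)\geq\frac{1-\alpha}4\,t_0 .\]
As in the previous proof, we finish by conditioning on a suitable value of $\bZ$.
\end{proof}

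\subsection{Computational tradeoffs}
Take $d=1$ and $k=N$, as in \cite{ccb}. The two terms in \eqref{eq:rate} are equal at
\[M=N^{(p+1)/(p^2+p+1)}.\]
Above this budget the grid has the optimal rate. Below it, pooling improves the rate from $1/M$ to $N^{-1/(p+1)}M^{-p/(p+1)^2}$. Chen, Chun and Barber observed in simulations that a large sample can make up for a coarse grid. Theorem~\ref{thm:length} shows that, in fixed dimension, pooling achieves this for every Lipschitz algorithm, even with $M=2$.

Varying $k$ shows what additional fits are worth. When pooling is optimal, the total transport cost is of order $(k/M^{1/D})^{1-1/D}$. Any valid scheme with one fit, including split conformal prediction, pays at least order $k^{1-1/D}$. In this regime, $M$ fits allow a calibration set that is $M^{1/D}$ times larger at the same order of distortion.

The gain disappears in high dimensions. If $p\geq\log_2N$, then $\rho\geq\frac12M^{-1/d}$, so the grid has the optimal rate at every budget. The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} are far apart, but for symmetric schemes in high dimensions a direct argument gives the sharp constant.

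\begin{proposition}\label{prop:sharp}
Let $d=1$, $k=N$ and $M\geq3$. Every symmetric scheme with $M$ fits whose data sets have $N$ points satisfies
\[\Eu W^*\geq\frac{1-N^2(8/9)^p}{4M}.\]
Rounding the responses to the midpoints of $M$ equal intervals gives $\Eu W^*\leq1/(4M)$.
\end{proposition}

At the dimensions of the simulations in \cite{ccb}, namely $p=200$ and $n\leq400$, these two bounds have relative difference less than $10^{-5}$.

\begin{proof}
The upper bound is the mean rounding error of a uniform response. For the lower bound, let $E$ be the event that all covariates are at least $2/M$ apart. A given pair is closer than this with probability $(1-(1-2/M)^2)^p\leq(8/9)^p$, so $\Pu E\geq1-N^2(8/9)^p$.

Say that $i$ \emph{owns} a point $(x,y)$ of $B^*$ if $|x-X_i|<1/M$. On $E$, each point has at most one owner. Set $e_i=\min\{|Y_i-y|,1/(2M)\}$ if $i$ owns exactly one point $(x,y)$, counting multiplicity, and $e_i=1/(2M)$ otherwise.

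We claim that $NW^*\geq\sum_ie_i$ on $E$. In an optimal matching, suppose that $q$ indices are matched to points they do not own. Together they pay at least $q/M$. An index that owns two or more points must leave one of them to one of these $q$ indices, so at most $q$ indices own two or more points. The values $e_i$ in these two groups thus sum to at most $2q/(2M)=q/M$. Every remaining index is matched to the only point it owns, and pays at least $e_i$. This proves the claim.

By symmetry, $\Eu W^*\geq\Eu[e_N\mathbf 1_E]$. Condition on the seed and on all of the data except $Y_N$. Each of the $M$ data sets supplies at most one value $y$ in the definition of $e_N$. For $t<1/(2M)$, the conditional probability that $e_N\leq t$ is therefore at most $2Mt$. The conditional mean of $e_N$ is at least $\int_0^{1/(2M)}(1-2Mt)\,\mathrm dt=1/(4M)$.
\end{proof}

\section{Summary}
We have determined how much a discretized conformal method with $M$ fits must distort data in a cube in order to be valid for all algorithms and all exchangeable distributions. Rounding the responses has the optimal rate when the dimension or the budget is large. Otherwise the optimal rate is attained by pooling trial points, which also removes the need to refit for each test point.

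The lower bounds concern schemes of the form in Section~\ref{sec:background}. They do not cover methods that use earlier fits to choose later ones, or that compare residuals across models. The distributions that defeat a scheme in Theorems~\ref{thm:lower} and~\ref{thm:length} are exchangeable but not i.i.d. We do not know whether a nonsymmetric scheme can achieve a better rate when coverage is required only for i.i.d.\ data.

\end{document}
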